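# Jointly convex discrepancies that do not fade are optimal mass transport costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mass transport is used as a prior in inverse problems because it moves the features of a template instead of fading them out in one place and in at another. We prove that this property characterizes it.

Consider a nonnegative discrepancy between probability vectors that is jointly convex, lower semi-continuous, zero on the diagonal, and positive between distinct point masses. Say that it *does not fade* if, for every prior and every linear data term, some reconstruction has no nonzero pixel fainter than the faintest nonzero pixel of the prior. We show that this holds if and only if the discrepancy is a Kantorovich transport cost. The same is true for weak\* continuous discrepancies on compact metric spaces.

We also prove two sharp robust versions. On a compact metric space without isolated points, a weak\* continuous discrepancy whose reconstructions keep a fraction $\theta>1/2$ of the faintest intensity is within $(1-\theta)\max c$ of the transport cost with ground cost $c$. On a fixed finite grid, a discrepancy that is Lipschitz in the prior and gains at most a small amount $\zeta$ by fading is within $O(\zeta^{1/3})$ of a transport cost.

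## 1. Introduction

The optimal mass transport problem has become a standard way to compare images, spectra and distributions. Monge asked for the cheapest map that rearranges one mass distribution into another. Kantorovich replaced maps by transference plans and obtained a cost that is convex in both distributions [18]. The resulting functional describes deformations and can still be handled by convex optimization. In this work we ask whether any other functional does both.

The question comes from inverse problems. Karlsson and Ringh [10] reconstruct an image $\mu$ from incomplete tomographic data and a deformed prior $\alpha$ by solving a problem of the form

$$\min_{\mu}\ \gamma R(\alpha,\mu)+g(\mu). \tag{1.1}$$

Here $g$ contains the data, and $R$ is a transport cost with entropic regularization [6]. Their argument for this choice is qualitative. With an $\ell_2$ prior, a misplaced feature is dimmed at its old position and appears faintly at the new one, which they call the fade-in-fade-out effect. With a transport prior the feature is moved.

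The transport prior also has weaknesses. It is expensive, and its entropic approximation surrounds each feature with a halo. It also has no notion of cohesion: in one experiment in [10], part of a thumb is sent to the neighbouring finger. Many alternatives are available, among them sliced distances [14], unbalanced transport [12], spatially regularized plans [7] and nonconvex deformation models [11]. It is natural to hope for a convex discrepancy that is cheaper or more cohesive than optimal transport and still does not fade.

In this work we show that no such discrepancy exists in the jointly convex class. We test $R$ on linear data terms and ask only that some solution of (1.1) has no pixel value strictly between zero and the faintest nonzero value of the prior. This condition does not mention maps, plans or costs. Suppose that $R\ge0$ is jointly convex and lower semi-continuous, vanishes on the diagonal, and separates point masses. Then the condition holds exactly when $R$ is a Kantorovich cost (Theorem 3.5). In particular, $R$ is determined by its values on pairs of point masses. Theorems 4.1 and 4.4 give robust versions under additional continuity assumptions, with a sharp constant and a sharp exponent, respectively.

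The closest earlier results are of three kinds.

- Shore and Johnson [17] and Csiszár [5] derive maximum entropy and least squares from axioms on reconstructions. Georgiou, Karlsson and Takyar [8] list desirable properties of spectral metrics and construct transport metrics that have them.
- Representer theorems describe the minimizers for a given regularizer [3], including regularizers of transport type [4, 13]. Converses are known for the Hilbert space representer theorem [1]. Our result is a converse of this kind for optimal transport.
- A transport cost is the largest convex lower semi-continuous functional with its values on point masses [16]. This gives the easy inequality in our theorem. Functionals whose partial conjugate is linear in the prior are studied in [2] and correspond to the weak transport costs of [9]. That linearity is a hypothesis there, and it is what we have to prove.

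We know of no earlier result that derives the transport structure from a condition on the intensities of the reconstructions.

Section 2 recalls the facts on transport and duality that we need. Section 3 proves the characterization and discusses its hypotheses. Section 4 contains the robust versions, and Section 5 applies the results to least squares, deformation models and limited-angle tomography. Section 6 lists further directions. Three proofs are deferred to the appendices.

### 1.1. Notation

An image on $n\ge2$ pixels is a point of the probability simplex $\Delta\subset\mathbb R^n$, whose vertices are $e_1,\dots,e_n$. For a nonempty set $I$ of pixels, $u_I$ is the uniform distribution on $I$, and $u$ is the uniform distribution on all pixels. The vector of ones is $\mathbf 1$.

The smallest positive entry of $\mu$ is denoted by $\min^+\mu$. We use the same symbol for the smallest atom of a finitely supported measure. For a map $\tau$ from pixels to pixels, $\tau_\#\alpha=\sum_i\alpha_ie_{\tau(i)}$. We set $0\cdot\infty=0$.

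## 2. Background

### 2.1. The optimal mass transport problem

Let $C=[c_{ij}]$ have zero diagonal and entries in $[0,\infty]$. The Kantorovich cost is

$$T_C(\alpha,\mu)=\min\Big\{\sum_{i,j}c_{ij}M_{ij}:\ M\ge0,\ M\mathbf 1=\alpha,\ M^T\mathbf 1=\mu\Big\}.$$

It is jointly convex and lower semi-continuous. If we add a linear term and minimize over $\mu$, the rows of $M$ decouple:

$$\min_{\mu\in\Delta}\ T_C(\alpha,\mu)+\varphi^T\mu=\alpha^Tw(\varphi),\qquad w_i(\varphi):=\min_j\,(c_{ij}+\varphi_j). \tag{2.1}$$

The minimum is attained at $\tau_\#\alpha$, where $\tau(i)$ is any minimizing index $j$. Note that $\min_j\varphi_j\le w_i(\varphi)\le\varphi_i$.

### 2.2. Convex discrepancies and duality

We consider the following class of regularizers.

*Assumption 2.1.* The function $R:\Delta\times\Delta\to[0,\infty]$ is jointly convex and lower semi-continuous, $R(\alpha,\alpha)=0$ for all $\alpha$, and $R(e_i,e_j)>0$ for $i\ne j$.

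The class contains all norms and squared norms of $\mu-\alpha$, the Kullback–Leibler divergence, and every $T_C$ with positive off-diagonal costs. Joint convexity says that superposing two scenes costs no more than treating them separately. It is also what keeps a problem convex when both arguments are unknown, as in tracking or in the barycenter problem at the end of [10].

From now on $c_{ij}:=R(e_i,e_j)$, and $T_C$ and $w$ refer to this matrix. We study the problem

$$F(\alpha,\varphi):=\min_{\mu\in\Delta}\ R(\alpha,\mu)+\varphi^T\mu,\qquad\varphi\in\mathbb R^n. \tag{2.2}$$

If $g$ is convex and differentiable, any solution $\hat\mu$ of (1.1) solves (2.2) with $\varphi=\nabla g(\hat\mu)/\gamma$. The value $F$ is finite. A proper lower semi-continuous convex function equals its biconjugate [15, Theorem 12.2], so

$$R(\alpha,\mu)=\sup_\varphi\ F(\alpha,\varphi)-\varphi^T\mu. \tag{2.3}$$

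We can therefore compare $R$ with $T_C$ through the deficit

$$D(\alpha,\varphi):=\alpha^Tw(\varphi)-F(\alpha,\varphi).$$

The first inequality below is known [16]. The second reduces the comparison to a single prior.

**Proposition 2.2.** *Under Assumption 2.1, for all $\alpha,\mu\in\Delta$,*

$$R(\alpha,\mu)\le T_C(\alpha,\mu)\le R(\alpha,\mu)+n\sup_\varphi D(u,\varphi).$$

**Proof.** Joint convexity makes $F(\cdot,\varphi)$ convex, so $D(\cdot,\varphi)$ is concave. Taking $\mu$ to be a vertex in (2.2) gives $D(e_i,\varphi)\ge0$, and hence $D\ge0$ on $\Delta$.

Write $u=\frac1n\alpha+\frac{n-1}{n}\alpha'$ with $\alpha'=(\mathbf 1-\alpha)/(n-1)\in\Delta$. Concavity gives $0\le D(\alpha,\varphi)\le nD(u,\varphi)$. Now apply (2.3) to $R$ and to $T_C$. $\square$

## 3. Discrepancies that do not fade

In this section we define fading and show that only transport costs avoid it. The argument has two steps. First, a pixel that keeps its mass when it is alone in the prior also keeps mass when other pixels are present. Second, this local statement is integrated over the level sets of $\varphi$.

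### 3.1. Fading and the persistence of pixels

A feature that fades in or out passes through intensities close to zero. A general data term can force such intensities, for example by prescribing a pixel value. A linear term cannot, since on its own it is minimized at a single pixel. So if every solution of (2.2) has a faint pixel, the cause is $R$.

**Definition 3.1.** Let $0<\theta\le1$. We say that $R$ *has contrast* $\theta$ if, for all $\alpha\in\Delta$ and $\varphi\in\mathbb R^n$, problem (2.2) has a solution $\mu$ with

$$\min{}^+\mu\ \ge\ \theta\,\min{}^+\alpha.$$

We say that $R$ *does not fade* if it has contrast $1$.

The definition allows a reconstruction to split bright pixels and to redistribute their mass. Only the values in $(0,\theta\min^+\alpha)$ are excluded.

Excluding these values will force the optimal cost, as a function of one pixel value, to be affine on that interval. Joint convexity then prevents the slope from depending on the prior. This is the nonsmooth form of a familiar fact: a positive semidefinite matrix with a zero diagonal entry has a zero row.

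**Lemma 3.2.** *Let $H:\mathbb R^2\to(-\infty,\infty]$ be convex and lower semi-continuous. Suppose that*

$$H(s,m)=P(s)+\beta(s)\,m\qquad\text{for }0<s\le s^*,\ \ 0\le m\le\theta s,$$

*with real-valued $P$ and $\beta$. Then $\beta$ is constant on $(0,s^*]$.*

**Proof.** The functions $P(s)=H(s,0)$ and $H(s,\theta s)$ are finite, convex and lower semi-continuous on $(0,s^*]$. They are thus continuous there and locally Lipschitz on $(0,s^*)$. The same follows for $\beta$.

Let $s\in(0,s^*)$ be a point where $P$ and $\beta$ are differentiable, and put $m=\theta s/2$. For small $h>0$, convexity at the midpoint of $(s\mp h,0)$ and $(s\pm h,m)$ gives

$$m\big(\beta(s)-\beta(s\pm h)\big)\le P(s-h)+P(s+h)-2P(s)=o(h).$$

The two choices of sign give $\beta'(s)=0$. This holds almost everywhere, so $\beta$ is constant. $\square$

We apply Lemma 3.2 to a family of priors in which all pixels but one are gradually switched off. This links a binary image to a single point mass.

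**Lemma 3.3.** *Let $R$ satisfy Assumption 2.1 and have contrast $\theta>1/2$. Let $i\in I$ and suppose that*

$$\varphi_i<c_{ij}+\varphi_j\qquad\text{for all }j\ne i. \tag{3.1}$$

*Then every solution of (2.2) with prior $u_I$ satisfies $\mu_i\ge\theta/|I|$.*

**Proof.** See Appendix A. $\square$

### 3.2. The characterization

Lemma 3.3 concerns only pixels that prefer to stay in place. To reach the others, we truncate the data term at a level $t$ and let the level rise.

Set $t_0=\min_j\varphi_j$ and $\varphi^t_j=\min(\varphi_j,t)$. The function $f(t)=F(\alpha,\varphi^t)$ is Lipschitz. It satisfies $f(t_0)=t_0$, since $\varphi^{t_0}$ is constant, and $f(t)=F(\alpha,\varphi)$ for large $t$.

Let $\mu^t$ be any solution for the data term $\varphi^t$. If $t$ is not an entry of $\varphi$, then for small $h$ of either sign

$$f(t+h)\le f(t)+h\sum_{j:\varphi_j>t}\mu^t_j.$$

Consequently

$$F(\alpha,\varphi)=t_0+\int_{t_0}^\infty f'(t)\,dt,\qquad f'(t)=\sum_{j:\varphi_j>t}\mu_j^t\quad\text{for almost every }t. \tag{3.2}$$

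Moreover, if $t<w_i(\varphi)$, then $\varphi_i>t$ and

$$c_{ij}+\varphi^t_j-\varphi^t_i\ \ge\ \min\big(w_i(\varphi)-t,\ c_{ij}\big)>0\qquad\text{for all }j\ne i. \tag{3.3}$$

Thus pixel $i$ prefers to stay until the level reaches $w_i(\varphi)$.

**Proposition 3.4.** *Let $R$ satisfy Assumption 2.1 and have contrast $\theta>1/2$. Then for all nonempty $I$ and all $\varphi$,*

$$F(u_I,\varphi)\ \ge\ \theta\,u_I^Tw(\varphi)+(1-\theta)\min_j\varphi_j.$$

**Proof.** Take $\alpha=u_I$ in (3.2). By (3.3), Lemma 3.3 applies to $\varphi^t$ at every $i\in I$ with $w_i(\varphi)>t$. Hence, for almost every $t$,

$$f'(t)\ge\frac{\theta}{|I|}\,\#\{i\in I:\ w_i(\varphi)>t\}.$$

Integration gives $F(u_I,\varphi)\ge t_0+\frac{\theta}{|I|}\sum_{i\in I}(w_i(\varphi)-t_0)$. $\square$

We can now state the main result.

**Theorem 3.5.** *Let $R$ satisfy Assumption 2.1. The following are equivalent.*

1. *$R$ does not fade.*
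2. *For all $\alpha$ and $\varphi$, problem (2.2) has a solution of the form $\tau_\#\alpha$.*
3. *$R=T_C$ on $\Delta\times\Delta$, where $c_{ij}=R(e_i,e_j)$.*

**Proof.** Statement 3 implies statement 2 by (2.1). Statement 2 implies statement 1, because each positive entry of $\tau_\#\alpha$ is a sum of positive entries of $\alpha$.

Suppose that statement 1 holds. Proposition 3.4 with $\theta=1$ gives $D(u,\varphi)\le0$ for every $\varphi$. Proposition 2.2 then gives $R=T_C$. $\square$

### 3.3. The role of the hypotheses

None of the following functions is a transport cost for any matrix. In the first three cases this is because $R(\alpha,e_j)$ fails to be affine in $\alpha$ for some $j$.

*Example 3.6 (separate convexity is not enough).* For $n=2$, let

$$R(\alpha,\mu)=(1+\alpha_1)(\alpha_1-\mu_1)_++(\mu_1-\alpha_1)_+.$$

This function is convex in each argument. It does not fade, since one of $e_1$, $e_2$ and $\alpha$ always solves (2.2). However, $R(\alpha,e_2)=\alpha_1+\alpha_1^2$.

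*Example 3.7 (point masses must be separated).* For $n=3$ and $z=\mu_3-\alpha_3$, let

$$R(\alpha,\mu)=\max\{|z|,\ 2z-\min(\alpha_1,\alpha_2)\}.$$

Assumption 2.1 holds, except that $c_{12}=c_{21}=0$. Some solution of (2.2) has

$$\mu_3\in\{0,\ \alpha_3,\ \alpha_3+\min(\alpha_1,\alpha_2),\ 1\}$$

and puts the remaining mass on one pixel. It is of the form $\tau_\#\alpha$, so $R$ does not fade. However, $c_{13}=c_{23}=2$ while $R(\frac{e_1+e_2}2,e_3)=\frac32$.

*Example 3.8 (lower semi-continuity is needed).* Let $R(\alpha,\mu)=2\|\alpha-\mu\|_1$ if $\alpha$ is a vertex, and $R(\alpha,\mu)=\|\alpha-\mu\|_1$ otherwise. This function is jointly convex and does not fade.

*Example 3.9 (binary priors are not enough).* Our proof tests $R$ only on priors with at most two distinct nonzero values. One value does not suffice. For $n=4$, let

$$R(\alpha,\mu)=\sum_J\Big|\sum_{j\in J}(\mu_j-\alpha_j)\Big|,$$

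where $J$ runs over the sets of consecutive pixels. Interval matrices are totally unimodular, so for $\alpha=u_I$ problem (2.2) has a solution whose entries are multiples of $1/|I|$. Yet $c_{ij}\ge4$ for $i\ne j$, while $R(\frac{e_1+e_3}2,\frac{e_2+e_4}2)=3$.

## 4. Discrepancies that fade a little

Next we relax the condition in two ways. We first allow the faintest intensity to drop by a fixed factor. We then allow arbitrarily faint pixels, provided that they improve the objective only slightly.

### 4.1. Bounded loss of contrast on a compact space

Let $X$ be a compact metric space and $\mathcal P(X)$ its set of probability measures. For a continuous cost $c$, define the partial transport cost

$$T^\theta_c(\alpha,\mu)=\min\Big\{\int c\,dM:\ M\ge0\text{ has first marginal }\theta\alpha\text{ and second marginal}\le\mu\Big\}.$$

Then $T_c:=T_c^1$ is the Kantorovich cost, which is weak\* continuous [18].

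**Theorem 4.1.** *Let $R:\mathcal P(X)\times\mathcal P(X)\to[0,\infty)$ be jointly convex and weak\* continuous. Suppose that $R(\alpha,\alpha)=0$ for all $\alpha$ and that $c(x,y):=R(\delta_x,\delta_y)>0$ for $x\ne y$. Let $\Phi$ be a dense subset of $C(X)$ and let $1/2<\theta\le1$.*

*Assume that for every finitely supported $\alpha$ and every $\varphi\in\Phi$, the function $R(\alpha,\mu)+\int\varphi\,d\mu$ has a finitely supported minimizer with $\min^+\mu\ge\theta\min^+\alpha$.*

1. *If $\theta=1$, then $R=T_c$.*
2. *If $X$ has no isolated points, then $T_c^\theta\le R\le T_c$. In particular,*

$$0\le T_c-R\le(1-\theta)\max c. \tag{4.1}$$

**Proof.** See Appendix B. $\square$

Conversely, $T_c$ satisfies the hypothesis with $\theta=1$, by the argument for (2.1). The bound (4.1) involves neither a resolution nor a dimension. The next two examples, both with $X=[0,1]$ and $c(x,y)=|x-y|$, show that statement 2 is sharp.

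*Example 4.2 (the constant $1-\theta$).* For $K>1$, let

$$R(\alpha,\mu)=\min\{T_c(\rho,\mu):\ \rho\in\mathcal P(X),\ \theta\alpha\le\rho\le K\alpha\}.$$

This function is jointly convex and equals $c$ on pairs of point masses. To see that it is weak\* continuous, push an admissible $\rho$ through an optimal plan from $\alpha$ to $\alpha'$. The result $\rho'$ is admissible for $\alpha'$ and satisfies $T_c(\rho,\rho')\le KT_c(\alpha,\alpha')$.

Some minimizer is obtained by moving each atom of an admissible $\rho$ as a whole, so $R$ has contrast $\theta$. For $\alpha=(1-\frac1K)\delta_0+\frac1K\delta_1$ and $\mu=\delta_1$, we get $T_c-R=(1-\theta)(1-\frac1K)$. Now let $K\to\infty$.

*Example 4.3 (the threshold $1/2$).* Divide the prior into two equal copies. Let $R$ be the least cost of transporting them jointly onto $\mu$, when the first pays $2y|x-y|$ per unit mass and the second pays $2(1-y)|x-y|$.

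All hypotheses of Theorem 4.1 hold with $\theta=1/2$, and $R(\delta_x,\delta_y)=|x-y|$. For $\alpha=\delta_{1/2}$ and $\mu=\frac12(\delta_0+\delta_1)$, however, $R=0$ and $T_c^{1/2}=\frac14$.

### 4.2. Small gain from fading on a finite grid

We return to $n$ pixels. Define the *gain from fading* by

$$\zeta=\sup_{\alpha,\varphi}\Big[\min_{\min^+\mu\,\ge\,\min^+\alpha}\big(R(\alpha,\mu)+\varphi^T\mu\big)-F(\alpha,\varphi)\Big]. \tag{4.2}$$

Thus $R$ does not fade exactly when $\zeta=0$.

**Theorem 4.4.** *Let $R$ satisfy Assumption 2.1, be finite, and satisfy*

$$|R(\alpha,\mu)-R(\alpha',\mu)|\le L\|\alpha-\alpha'\|_1.$$

*Put $c_{\min}=\min_{i\ne j}c_{ij}$. If $\zeta\le c_{\min}^3/(32000\,n^2L^2)$, then*

$$0\le T_C-R\le 34\,n^{5/3}L^{2/3}\,\zeta^{1/3}\qquad\text{on }\Delta\times\Delta.$$

**Proof.** See Appendix C. $\square$

We do not claim that the power of $n$ is optimal. The exponent of $\zeta$ is.

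*Example 4.5 (the exponent $1/3$).* Let $n=2$ and $0<\eta\le1/8$. Write $s=\alpha_2$ and $z=\alpha_1-\mu_1$, and let

$$R(\alpha,\mu)=\max\Big\{-z,\ \max_{0\le r\le1}\big[z-rs-\eta(1-r)^2z\big]\Big\}.$$

This is a maximum of affine functions, with $L=1$ and $c_{12}=c_{21}=1$. Explicitly,

$$R=\begin{cases}-z,& z\le0,\\ (1-\eta)z,& 0\le 2\eta z\le s,\\ z-s+s^2/(4\eta z),& 2\eta z>s.\end{cases}$$

If $s=0$ or $s\ge2\eta$, then $R(\alpha,\cdot)$ is affine on each side of $\alpha$, and fading gains nothing.

If $0<s<2\eta$, the excluded values of $\mu_1$ form the intervals $(0,s)$ and $(1-s,1)$. On the second, $R$ is affine. On the first, $z\ge1/2$ and $\partial R/\partial z$ is $4\eta$-Lipschitz. Moving a minimizer to the nearer endpoint therefore costs at most $2\eta(s/2)^2\le2\eta^3$. Hence $\zeta\le2\eta^3$.

On the other hand, $R(\cdot,e_2)$ takes the values $1$, $(1-\eta)/2$ and $0$ at $e_1$, $u$ and $e_2$. So $R$ is at uniform distance at least $\eta/4$ from every transport cost.

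## 5. Application to inverse problems

### 5.1. Least squares data terms

Fading can be detected by an ordinary least squares problem with one measurement. For $a\in\mathbb R^n$, $b\in\mathbb R$ and $\gamma>0$, consider

$$\min_{\mu\in\Delta}\ \gamma R(\alpha,\mu)+\tfrac12(a^T\mu-b)^2. \tag{5.1}$$

Let $B_\gamma(\alpha,a)$ be the set of data $b$ for which every solution has $\min^+\mu<\min^+\alpha$.

**Corollary 5.1.** *Under Assumption 2.1, exactly one of the following holds.*

1. *$R=T_C$, and for all $\alpha$, $a$ and $\gamma$ the set $B_\gamma(\alpha,a)$ is covered by intervals of total length at most $\max_ja_j-\min_ja_j$.*
2. *There are $\alpha$, $a$ and $\ell>0$ such that $B_\gamma(\alpha,a)$ contains an interval of length $\gamma\ell$ for every $\gamma$.*

**Proof.** Let $V(y)=\min\{R(\alpha,\mu):a^T\mu=y\}$. All solutions of (5.1) have $a^T\mu=y(b)$, where $y(b)$ is the proximal point of $\gamma V$ at $b$. They solve (2.2) with $\varphi=t(b)a$, where $t(b)=(y(b)-b)/\gamma$.

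If $R=T_C$, then $V$ is the lower convex envelope of the finitely many points $(a^T\tau_\#\alpha,\sum_i\alpha_ic_{i\tau(i)})$ of finite cost. When $y(b)$ is a breakpoint or an endpoint, some $\tau_\#\alpha$ solves (5.1). Inside an affine piece, $y(b)-b$ is constant. The corresponding data therefore fill intervals whose total length is that of the domain of $V$.

If $R\ne T_C$, Theorem 3.5 gives $\alpha$ and $a$ for which the bracket in (4.2) is positive at $\varphi=a$. The bracket is continuous in $\varphi$, so it stays positive at $\varphi=ta$ for $t$ in an interval of some length $\ell>0$. The map $b\mapsto t(b)$ is monotone and $1/\gamma$-Lipschitz. It is onto $\mathbb R$, since $y(b)$ is bounded. The preimage of that interval therefore has length at least $\gamma\ell$, and it lies in $B_\gamma(\alpha,a)$. $\square$

### 5.2. Convex relaxations of deformation models

A template-based method assigns an energy $E(\alpha,\tau)\in[0,\infty]$ to each deformation. The energy may couple different pixels, as elastic and smoothness penalties do. Call $R$ an *exact relaxation* of $E$ if

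$$F(\alpha,\varphi)=\min_\tau\ E(\alpha,\tau)+\varphi^T\tau_\#\alpha\qquad\text{for all }\alpha,\varphi.$$

By (2.1), $T_C$ is an exact relaxation of Monge's energy $\sum_i\alpha_ic_{i\tau(i)}$.

**Corollary 5.2.** *If an energy $E$ has an exact relaxation $R$ that satisfies Assumption 2.1, then $R=T_C$. Thus $E$ has the same optimal value as a Monge energy for every prior and every linear data term.*

**Proof.** By (2.3), $R(\alpha,\tau_\#\alpha)\le E(\alpha,\tau)$. An optimal $\tau$ therefore gives a solution $\tau_\#\alpha$ of (2.2), and Theorem 3.5 applies. $\square$

In a Monge problem with a linear data term, each pixel chooses its destination independently of the others. So no coupling between pixels survives an exact relaxation in this class. The lack of cohesion mentioned in Section 1 cannot be repaired by choosing a better one.

### 5.3. Limited-angle tomography

It is enough to test for fading on tomographic data. Let $X\subset\mathbb R^2$ be compact and let $\Omega$ be a nonempty open arc of directions, however short. A *backprojection from* $\Omega$ is a finite sum

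$$\varphi(x)=\sum_kh_k(\omega_k^Tx),\qquad\omega_k\in\Omega,$$

with smooth functions $h_k$. For such $\varphi$, the integral $\int\varphi\,d\mu$ depends only on the projections of $\mu$ onto the directions $\omega_k$.

**Corollary 5.3.** *Let $R\ge0$ be finite, jointly convex and weak\* continuous on $\mathcal P(X)\times\mathcal P(X)$, and zero on the diagonal. Suppose that $R(\delta_x,\delta_y)=\|x-y\|^p$ for some $p\ge1$.*

*If every finitely supported prior and every backprojection from $\Omega$ admit a finitely supported minimizer with $\min^+\mu\ge\min^+\alpha$, then $R$ is the Wasserstein cost $W_p^p$.*

**Proof.** For any $k+1$ pairwise nonparallel directions $\omega$, the powers $(\omega^Tx)^k$ span the homogeneous polynomials of degree $k$. The backprojections therefore include all polynomials and are dense in $C(X)$. Apply Theorem 4.1. $\square$

## 6. Concluding remarks and further directions

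We have shown that, under Assumption 2.1, the absence of faint pixels determines a regularizer up to the choice of ground cost. The qualitative reason given in [10] for using optimal transport is thus a characterization of it. Every other discrepancy in this class fades for some prior with at most two distinct nonzero intensities.

The result needs convexity in both arguments, and it does not restrict regularizers that are convex only in the unknown image. It also assumes equal masses. When mass can be created, features can be brightened without producing faint pixels, so a characterization would have to take a different form.

Two questions seem natural. The first is whether the dependence on $n$ in Theorem 4.4 can be made logarithmic. The second concerns image sequences: under which conditions is a jointly convex regularizer of several frames that does not fade a multi-marginal transport cost? The truncation argument of Section 3.2 does not extend directly to that setting.

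## Appendix A. Proof of Lemma 3.3

Let $k=|I|$ and $s^*=1/k$. For $0\le s\le s^*$, define

$$\alpha(s)=\big(1-(k-1)s\big)e_i+s\sum_{j\in I\setminus\{i\}}e_j,$$

$$H(s,m)=\min\{R(\alpha(s),\mu)+\varphi^T\mu:\ \mu\in\Delta,\ \mu_i=m\}, \tag{A.1}$$

and set $H=\infty$ outside $[0,s^*]\times[0,1]$. Then $\alpha(0)=e_i$, $\alpha(s^*)=u_I$ and $\min^+\alpha(s)\ge s$.

The function $H$ is convex, and it is lower semi-continuous because $\Delta$ is compact. Taking $\mu=\alpha(s)$ gives

$$H\big(s,\alpha_i(s)\big)\le\varphi^T\alpha(s),\qquad\text{where }\alpha_i(s)\ge s. \tag{A.2}$$

*Step 1: two alternatives.* Fix $s\in(0,s^*]$. Replacing $\varphi$ by $\varphi+te_i$ adds $tm$ to $H$. By the contrast assumption, $m\mapsto H(s,m)+tm$ therefore has a minimizer outside $(0,\theta s)$ for every $t\in\mathbb R$.

Modify $H(s,\cdot)$ on $(0,\theta s)$ as follows. If $H(s,0)<\infty$, replace it by its chord, which is finite by (A.2) and convexity. If $H(s,0)=\infty$, replace it by $\infty$. The modified function is convex, lower semi-continuous and no smaller than $H(s,\cdot)$. It has the same minimum after adding any $tm$, so the two functions have the same conjugate and coincide. Hence one of the following holds:

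- (a) $H(s,m)=P(s)+\beta(s)m$ is finite and affine on $[0,\theta s]$;
- (b) $H(s,m)=\infty$ for all $m<\theta s$.

*Step 2: the first alternative propagates.* Suppose, for a contradiction, that some solution with prior $u_I$ has $\mu_i<\theta s^*$. Then (a) holds at $s^*$, and $\beta(s^*)\ge0$.

The function $m_0(s)=\inf\{m:H(s,m)<\infty\}$ is convex on $[0,s^*]$ with values in $[0,1]$, and $m_0(s^*)=0$. Hence $m_0(s)\le1-ks<\theta s$ for $s$ near $s^*$. On $(0,s^*)$ the ratio $m_0(s)/s$ is continuous, and by Step 1 it takes no value in $(0,\theta)$. It therefore vanishes identically. So (a) holds for all $s\in(0,s^*]$.

*Step 3: passing to the point prior.* Lemma 3.2 gives $\beta(s)=\beta(s^*)\ge0$. By convexity, $H(s,\cdot)$ is then nondecreasing on $[0,1]$, and (A.2) gives $H(s,0)\le\varphi^T\alpha(s)$. Letting $s\to0$ and using lower semi-continuity, we obtain

$$H(0,0)\le\varphi_i.$$

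On the other hand, a probability vector whose positive entries all exceed $1/2$ is a vertex. The contrast assumption for the prior $e_i$ thus gives $F(e_i,\psi)=w_i(\psi)$ for all $\psi$. With (3.1), this yields

$$H(0,0)\ge F(e_i,\varphi+e_i)=\min\Big\{\varphi_i+1,\ \min_{j\ne i}(c_{ij}+\varphi_j)\Big\}>\varphi_i,$$

which is a contradiction. $\square$

## Appendix B. Proof of Theorem 4.1

Fix a finitely supported $\alpha$. Let $\mathcal K$ be the set of finitely supported probability measures with $\min^+\mu\ge\theta\min^+\alpha$. Its elements have a bounded number of atoms, and merging atoms only increases their masses. Hence $\mathcal K$ is weak\* compact.

The minima of $R(\alpha,\mu)+\int\varphi\,d\mu$ over $\mathcal K$ and over $\mathcal P(X)$ are both 1-Lipschitz in $\varphi$ for the uniform norm. They agree on $\Phi$, so they agree on all of $C(X)$.

Let $Y$ be a finite set containing the support of $\alpha$. Given a function $\varphi$ on $Y$, extend it continuously to $X$. Let $\mu_k\in\mathcal K$ be a minimizer for the data term $\varphi+k\,\mathrm{dist}(\cdot,Y)$. For every $\nu\in\mathcal P(Y)$,

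$$R(\alpha,\mu_k)+\int\varphi\,d\mu_k+k\int\mathrm{dist}(\cdot,Y)\,d\mu_k\le R(\alpha,\nu)+\int\varphi\,d\nu.$$

Any limit point of $(\mu_k)$ thus lies in $\mathcal K\cap\mathcal P(Y)$ and minimizes over $\mathcal P(Y)$. So the restriction of $R$ to any finite set $Y$ with at least two points satisfies Assumption 2.1 and has contrast $\theta$.

By Proposition 2.2, $R\le T_c$ for finitely supported measures. If $\theta=1$, Theorem 3.5 gives equality. Both conclusions extend to $\mathcal P(X)$ by continuity. This proves statement 1 and the upper bound in statement 2.

For the lower bound, let $\alpha$ be uniform on a finite set, and let $Y$ be a finite set containing it. In the definition of $T^\theta_c$, the mass $\theta\alpha$ is transported and the remaining mass $1-\theta$ is placed at no cost. With $w$ computed on $Y$, this gives

$$\min_{\mu\in\mathcal P(Y)}\ T_c^\theta(\alpha,\mu)+\varphi^T\mu=\theta\,\alpha^Tw(\varphi)+(1-\theta)\min_Y\varphi.$$

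Proposition 3.4 and biconjugation now give $R(\alpha,\mu)\ge T^\theta_c(\alpha,\mu)$ for every finitely supported $\mu$.

If $X$ has no isolated points, uniform measures on finite sets are dense in $\mathcal P(X)$. Indeed, a measure with rational weights can be approximated by splitting its atoms into equal masses at distinct nearby points. The cost $T_c^\theta$ is lower semi-continuous, by compactness of the set of plans, and $R$ is continuous. Hence $R\ge T_c^\theta$ everywhere.

Finally, any plan admissible for $T_c^\theta$ can be completed to a full plan by adding mass $1-\theta$. Thus $T_c\le T_c^\theta+(1-\theta)\max c$, which gives (4.1). $\square$

## Appendix C. Proof of Theorem 4.4

By Theorem 3.5 we may assume that $\zeta>0$. Put

$$\Lambda=2nL,\qquad\kappa=(\zeta/\Lambda)^{1/3},\qquad\xi=10\kappa\Lambda.$$

The hypothesis on $\zeta$ says that $2\xi\le c_{\min}$. Since $c_{ij}=R(e_i,e_j)-R(e_j,e_j)\le2L$, it also gives $\kappa\le1/(20n)$.

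Fix $i$ and $\varphi$, and let

$$d_i(\varphi)=\min_{j\ne i}(c_{ij}+\varphi_j)-\varphi_i.$$

Define $\alpha(s)$ and $H$ by (A.1), with $I$ the set of all pixels and with $s$ in the larger interval $[0,1/(n-1)]$. Then $H$ is finite for $m\in[0,1]$, convex, and $\Lambda$-Lipschitz in $s$. Let $P(s)=H(s,0)$. For $0<s\le1/n$, let $\beta(s)=(H(s,s)-P(s))/s$.

By convexity, $H(s,m)-\beta(s)m\ge P(s)$ for $m\notin(0,s)$. Applying (4.2) to the data term $\varphi-\beta(s)e_i$ therefore gives

$$H(s,m)\ge P(s)+\beta(s)m-\zeta\qquad\text{for }0<s\le1/n,\ \ 0\le m\le1. \tag{C.1}$$

*Step 1: the slope increases little.* Let $q=1+\kappa$. Choose $N\ge0$ and $s_0\in[\kappa,2\kappa)$ so that the points $s_k=s_0q^k$ satisfy $s_N=1/n$. Note that $s_{N+1}\le1/(n-1)$. Put

$$p_k=\frac{P(s_k)-P(s_{k-1})}{s_k-s_{k-1}},\qquad\text{so that }|p_k|\le\Lambda.$$

With $\lambda=q/(1+q)$ we have $s_k=\lambda s_{k-1}+(1-\lambda)s_{k+1}$. For $1\le k\le N$, use convexity between $(s_{k-1},s_{k-1})$ and $(s_{k+1},0)$, and use (C.1) at the intermediate point. This gives

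$$P(s_k)+\beta(s_k)\lambda s_{k-1}-\zeta\le\lambda\big(P(s_{k-1})+\beta(s_{k-1})s_{k-1}\big)+(1-\lambda)P(s_{k+1}).$$

Since $\lambda(s_k-s_{k-1})=(1-\lambda)(s_{k+1}-s_k)=\lambda\kappa s_{k-1}$, this reads

$$\beta(s_k)-\beta(s_{k-1})\le\kappa(p_{k+1}-p_k)+\frac{\zeta}{\lambda s_{k-1}}.$$

Summing over $k$ and using $\zeta=\kappa^3\Lambda$, we get

$$\beta(1/n)-\beta(s_0)\le2\kappa\Lambda+\frac{(1+q)\zeta}{\kappa s_0}\le5\kappa\Lambda.$$

*Step 2: the initial slope.* We have $H(0,1)=\varphi_i$. For every $t$, (4.2) with the prior $e_i$ gives

$$H(0,0)\ge F(e_i,\varphi+te_i)\ge w_i(\varphi+te_i)-\zeta.$$

Letting $t\to\infty$ shows that $H(0,0)\ge\varphi_i+d_i(\varphi)-\zeta$. By convexity and the Lipschitz bound,

$$\beta(s_0)\le H(s_0,1)-H(s_0,0)\le-d_i(\varphi)+\zeta+2\Lambda s_0\le-d_i(\varphi)+5\kappa\Lambda.$$

Together with Step 1, this gives $\beta(1/n)\le\xi-d_i(\varphi)$.

*Step 3: persistence.* Let $\mu$ solve (2.2) with prior $u$, and suppose that $d_i(\varphi)\ge2\xi$. Then $\beta(1/n)\le-\xi$. If $\mu_i\le1/n$, the inequality $H(1/n,\mu_i)\le H(1/n,1/n)$ and (C.1) give $\xi(1/n-\mu_i)\le\zeta$. Since $n\zeta/\xi=n\kappa^2/10\le\kappa$, in all cases

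$$\mu_i\ge\frac{1-\kappa}{n}. \tag{C.2}$$

*Step 4: integration.* Now let $\varphi$ be arbitrary. If $t\le w_i(\varphi)-2\xi$, then (3.3) and $2\xi\le c_{\min}$ give $d_i(\varphi^t)\ge2\xi$. So (C.2) holds for $\mu^t$, and (3.2) yields

$$F(u,\varphi)\ge t_0+\frac{1-\kappa}n\sum_i\big(w_i(\varphi)-t_0-2\xi\big)_+.$$

Since $0\le w_i(\varphi)-t_0\le2L\le\Lambda$, it follows that

$$D(u,\varphi)\le2\xi+\kappa\Lambda=21\kappa\Lambda.$$By Proposition 2.2,

$$0\le T_C-R\le21\,n\,(2nL)^{2/3}\zeta^{1/3}\le34\,n^{5/3}L^{2/3}\zeta^{1/3}.\qquad\square$$

## References

[1] A. Argyriou, C. A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *J. Mach. Learn. Res.*, 10, 2009.

[2] M. Bowles and N. Ghoussoub. A theory of transfers: duality and convolution. arXiv:1804.08563, 2018.

[3] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.*, 29, 2019.

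[4] K. Bredies, M. Carioni, S. Fanzon, and F. Romero. On the extremal points of the ball of the Benamou–Brenier energy. *Bull. Lond. Math. Soc.*, 53, 2021.

[5] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.*, 19, 1991.

[6] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In *Advances in Neural Information Processing Systems*, 2013.

[7] S. Ferradans, N. Papadakis, G. Peyré, and J.-F. Aujol. Regularized discrete optimal transport. *SIAM J. Imaging Sci.*, 7, 2014.

[8] T. T. Georgiou, J. Karlsson, and M. S. Takyar. Metrics for power spectra: an axiomatic approach. *IEEE Trans. Signal Process.*, 57, 2009.

[9] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 273, 2017.

[10] J. Karlsson and A. Ringh. Generalized Sinkhorn iterations for regularizing inverse problems using optimal mass transport. *SIAM J. Imaging Sci.*, 10, 2017. arXiv:1612.02273.

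[11] L. F. Lang, S. Neumayer, O. Öktem, and C.-B. Schönlieb. Template-based image reconstruction from sparse tomographic data. arXiv:1810.08596, 2018.

[12] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211, 2018.

[13] H. Owhadi and C. Scovel. Extreme points of a ball about a measure with finite support. *Commun. Math. Sci.*, 15, 2017.

[14] J. Rabin, G. Peyré, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*, 2011.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] G. Savaré and G. E. Sodini. A simple relaxation approach to duality for optimal transport problems in completely regular spaces. *J. Convex Anal.*, 29, 2022.

[17] J. E. Shore and R. W. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory*, 26, 1980.

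[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
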